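\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Bhat}{\widehat{B}}
\newcommand{\Kenv}{\underline{K}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\crep}{c_{\mathrm{rep}}}
\newcommand{\classO}{\mathsf{O}}
\newcommand{\classV}{\mathsf{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{\textbf{Corruption Budgets for Arbitrary Bets:\\ Optimal Leaderboard Certificates against Attackers Who See the Future}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A corruption tolerance is a number published beside a leaderboard claim. Except with probability $\alpha$, the claim is never false unless more records than that were corrupted. Khosravi and Huo (2026) compute such a number by betting. Against attackers who see future records, their validity theorem needs constant bets, and they leave open both data-dependent bets and attackers who withhold records. We settle both questions. Used with data-dependent bets, their certificate can fail with probability one, whatever it charges per corrupted record. Replacing the wealth by its lower envelope in edit distance gives validity for every betting rule and every cost, against attackers who insert, replace and withhold, and it returns their certificate when the bets are constant. The raw wealth can also be kept if every record pays a toll, which we determine exactly for replacements at large costs. A single envelope certificate grows at exactly the best possible rate on every stationary ergodic stream with finitely many outcomes, and is never more than one record below their replacement certificate. On such streams, foresight can lower the best rate from $\delta$ to $(4+o(1))\delta^2/\log(1/\delta)$, and no further.
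\end{abstract}

\section{Introduction}

A leaderboard turns a stream of comparisons into claims about which model is better. Some of the comparisons may be forged, altered or suppressed, so a reader wants to know how much tampering a claim can survive. \citet{kh2026} answer with a \emph{corruption tolerance}. A gambler bets on the claim, and the surplus of its log-wealth over the usual testing threshold is converted into a number of records at a fixed cost per record.

Their main theorem proves this number valid against several classes of attackers. The strongest class is \emph{offline}: it knows all records in advance, as a developer holding a public benchmark does. For that class the theorem requires the gambler to stake the same fraction on every record. Their Appendix D.4 lists two open cases, bets that change with the data and attackers who withhold records.

The restriction to constant bets has consequences. Betting tests usually learn their stakes from the past \citep{wsr2024}. Moreover, the claim under test is that a model had an edge at some point, while a constant bet responds only to the overall tally. If a model is favored on some stretches of the stream and disfavored on others, constant bets may certify nothing in the long run.

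Data-dependent bets are hard to protect because a corrupted record can carry a message. An attacker who knows the future can alter one record so that the gambler later bets on a lucky run. The gain then arises on uncorrupted records, and a cap on the bet does not bound it.

We therefore credit the gambler with the least wealth it would have earned on any candidate for the uncorrupted stream, after compensating each candidate for the corruptions it requires. We call this the \emph{envelope}. Its validity has a short proof. Most of the work lies in showing that some such correction is necessary, and that this one sacrifices nothing in the growth rate.

\textbf{Contributions.} (i) We extend the offline part of the validity theorem of \citet{kh2026} to all betting rules and to withholding (Theorem~\ref{thm:valid}). (ii) We show that no cost per record makes the raw wealth valid for all rules, and find the exact additional toll for replacements at large costs (Theorem~\ref{thm:sharp}). (iii) We strengthen their nearly optimal growth on independent records to exactly optimal growth on all stationary ergodic records with finitely many outcomes (Theorem~\ref{thm:rate}). (iv) We determine, with its leading constant, how far foresight can lower the optimal rate (Theorem~\ref{thm:foresight}).

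\section{Problem Formulation}

\subsection{Records and the null hypothesis}

Fix two models. Outcomes lie in a set $\cA$, with $1$ a win for the first model, $0$ a loss and $\frac12$ a tie. Either $\cA=[0,1]$, or $\cA\subset[0,1]$ has $A<\infty$ elements, contains $0$ and $1$, and is symmetric about $\frac12$. For a string $x$ we write $|x|$ for its length, $x_{s:t}$ for a segment and $x_{<u}$ for $x_{1:u-1}$. Logarithms are natural.

The \emph{uncorrupted values} $X_1,X_2,\dots\in\cA$ satisfy the null hypothesis if
\begin{equation}\label{eq:null}
\E[X_u\mid X_{<u}]\le\tfrac12\qquad\text{for every }u\ge1.
\end{equation}
This is the offline null of \citet{kh2026}. Their \emph{edge claim} asserts that it fails.

\subsection{Three classes of offline attackers}

An attacker turns $X$ into an infinite stream of \emph{observed records} $W_1,W_2,\dots\in\cA$ by a \emph{script}, a sequence of instructions of four kinds.
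\begin{itemize}
\item \emph{Keep}: read the next uncorrupted value and release it.
\item \emph{Replace}: read the next uncorrupted value and release a different one.
\item \emph{Insert}: release a value without reading.
\item \emph{Withhold}: read the next uncorrupted value and release nothing.
\end{itemize}
Every instruction other than keep is one \emph{corruption}. Up to and including the release of $W_t$, the script makes $N_t$ corruptions and reads $h(t)$ values. It may depend on the whole sequence $X$ and on private randomness.

Attackers in $\classO^-$ only replace. Attackers in $\classO$, the offline class of \citet{kh2026}, also insert. Attackers in $\classO^+$ replace, insert and withhold. Unless a class is named, a statement holds for each of the three. For the class at hand, the \emph{edit distance} $d(x,w)$ is the least number of corruptions in a finite script that reads exactly $x$ and releases exactly $w$, and is $\infty$ if there is none. Thus
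\begin{equation}\label{eq:dN}
d(X_{1:h(t)},W_{1:t})\le N_t .
\end{equation}

For comparison we use their value-dependent class $\classV$. Such an attacker may insert, and may replace a value after seeing it, but does not see later values. Its null requires each uncorrupted value to have mean at most $\frac12$ given the whole past, including the attacker's earlier actions.

\subsection{Corruption tolerance}

A \emph{null world} is a joint law of $X$ and a script under which \eqref{eq:null} holds.

\begin{definition}[\citealp{kh2026}]
A \emph{tolerance} is a sequence $\Bhat_t\in\{-1,0,1,\dots\}$ of functions of $W_{1:t}$. It makes a \emph{false statement} in a null world if $\Bhat_t\ge N_t$ for some $t\ge1$. It is \emph{$\alpha$-valid}, for $\alpha\in(0,1)$, if this has probability at most $\alpha$ in every null world.
\end{definition}

Rounding $X$ and $W$ down to a finite $\cA$ preserves \eqref{eq:null} and adds no corruption. A tolerance valid for a finite $\cA$ therefore stays valid on $[0,1]$ when applied to rounded records.

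\begin{definition}
The \emph{forging rate} of a law $\mu$ on streams is
\[
\rho(\mu)=\inf\ \E\Big[\limsup_{t\to\infty}N_t/t\Big],
\]
with the infimum over null worlds in which $W$ has law $\mu$.
\end{definition}

\section{Related Work}

\textbf{Offline validity is known for constant bets.} The closest work is \citet{kh2026}, whose theorem we restate in Section~\ref{sec:deflate}. We use their definitions, their deflation of a weighted sum of wealths, and their method of limiting a tolerance by an attacker who imitates the data. Other robust sequential procedures fix a contamination level at each step \citep{wang2023,saha2024}. \citet{inouzhe2026} uses betting to bound from below the contamination level between two sampled populations. We know of no earlier solution to either open case.

\textbf{Transport distances govern adversarial testing.} \citet{barni2016} show that an optimal transport cost determines the distortion under which two memoryless sources stay distinguishable. The forging rate is a quantity of the same kind, related to the $\bar d$-distance of \citet{ornstein1974}. Here the null is composite, the stream has unknown memory, no corruption level is supplied, and the guarantee holds at all times. Tests for ergodic streams without an attacker can be built from universal codes \citep{ryabko2006}. \citet{greenberg2018} find how far changing a fraction of the bits can move the effective dimension of a sequence. \citet{beigi2025} show that greedy couplings are optimal for online transport from a product law, which parallels Theorem~\ref{thm:foresight}(a).

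\textbf{The tools have earlier sources.} The envelope is the Lipschitz regularization of \citet{mcshane1934}, applied to log-wealth. Similar devices appear in smooth sensitivity \citep{nissim2007} and in distributionally robust optimization \citep{blanchet2019}. The toll reflects the principle that side information raises log-wealth by at most its description length \citep{kelly1956,barron1988}. Proposition~\ref{prop:complete} adapts the known reduction of sequential tests to martingales \citep{ville1939,ramdas2020}. Our attacks use the block signalling of \citet{gossner2006}, syndrome embedding from steganography \citep{westfeld2001} and the random tree code argument \citep{gallager1968}. Lemma~\ref{lem:info} is the argument of \citet{marton1986}.

\section{Method: Deflated Envelope Betting}

\subsection{Betting rules and deflation}\label{sec:deflate}

A \emph{rule} is a measurable map $\lambda$ from finite strings to $[0,2]$. Its wealth on a string $x$ is
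\[
K(x)=\prod_{u\le|x|}\big(1+\lambda(x_{<u})(x_u-\tfrac12)\big).
\]
An average $\E K^\theta$ of wealths over a random rule $\lambda^\theta$ is again a wealth. Its bet after $x$ is $\E[K^\theta(x)\lambda^\theta(x)]/\E K^\theta(x)$.

Take finitely or countably many gamblers. Gambler $k$ has a rule with wealth $K^{(k)}$, a cost $c_k>0$, a weight $\pi_k>0$, and a \emph{score} $R^{(k)}_t\in[0,2^t]$ that is a measurable function of $W_{1:t}$. The weights satisfy $\sum_k\pi_k\le1$. Set
\begin{equation}\label{eq:bhat}
\Phi_t(b)=\sum_k\pi_kR^{(k)}_te^{-bc_k},\qquad
\Bhat_t=\max\{b\in\{0,1,\dots\}:\Phi_t(b)\ge1/\alpha\},
\end{equation}
with $\Bhat_t=-1$ if the set is empty. The set is finite because $\Phi_t(b)$ decreases to zero.

\citet{kh2026} use the \emph{raw} score $K^{(k)}(W_{1:t})$, bets capped at $\lb_k<2$, and the cost $c_k=\crep(\lb_k)$, where $\crep(\lambda)=\log\frac{2+\lambda}{2-\lambda}$. Their Theorem 5.1(b) states that this tolerance is valid against $\classV$ for all such rules. Their Theorem 5.1(c) states that it is valid against $\classO$ when gambler $k$ always bets $\lb_k$. We call the latter version, with finitely many gamblers, the \emph{constant-bet tolerance}.

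\subsection{The envelope and the toll}

The \emph{envelope} of a wealth $K$ at cost $c$ is
\begin{equation}\label{eq:env}
\Kenv(w)=\inf_{x:\ d(x,w)<\infty}K(x)\,e^{c\,d(x,w)}.
\end{equation}
Taking $x=w$ shows that $\Kenv\le K$. For finite $\cA$ and a rule with finitely many states, the work needed to update $\Kenv$ does not grow with $t$ (Appendix~\ref{app:alg}).

A second correction treats the rule as a black box. For finite $\cA$, the \emph{toll} at cost $c$ is
\begin{equation}\label{eq:toll}
\tau(c)=\log\frac{1+(A-1+\iota A)e^{-c}}{1-\omega e^{-c}},
\end{equation}
where $(\iota,\omega)$ equals $(0,0)$ for $\classO^-$, $(1,0)$ for $\classO$ and $(1,1)$ for $\classO^+$. It is deducted from the log-wealth at every record.

\subsection{A universal family of gamblers}\label{sec:universal}

Let $\cA$ be finite. A \emph{block gambler} is indexed by an integer $n\ge4$ and a table $f$ of rational numbers $f(\ell,v)\in[0,2]$, one for each length $\ell\le2n$ and each string $v$ with $|v|<\ell$. Its cost is $c=n^{-1/2}$.

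To define its rule, cut the input into consecutive pieces with independent random lengths of law $p(\ell)=(1-e^{-1/n})e^{-\ell/n}$, $\ell\ge0$. Within a piece of length $\ell\le2n$, bet $cf(\ell,v)$, where $v$ is the part of the piece already read. Within a longer piece, bet nothing. The gambler's wealth is the average over the random lengths, and its score is the envelope of that wealth. The random lengths let it follow the shifts caused by insertion and withholding.

A \emph{universal tolerance} is \eqref{eq:bhat} with positive weight on each of the countably many block gamblers. Further gamblers, scored by their envelopes, may be added.

\section{Theoretical Guarantees}

\subsection{Validity for every betting rule}

\begin{theorem}[Validity]\label{thm:valid}
Fix one of the classes $\classO^-$, $\classO$, $\classO^+$, and take arbitrary rules and costs $c_k>0$. The tolerance \eqref{eq:bhat} is $\alpha$-valid if each gambler satisfies one of the following.
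\begin{enumerate}
\item[(a)] $R^{(k)}_t\le\Kenv^{(k)}(W_{1:t})$ for all $t$, where the envelope is taken at cost $c_k$.
\item[(b)] $\cA$ is finite and $R^{(k)}_t\le K^{(k)}(W_{1:t})e^{-t\tau(c_k)}$ for all $t$.
\end{enumerate}
For a constant bet $\lambda\in(0,2)$ and the cost $\crep(\lambda)$, the envelope equals the wealth. In particular the constant-bet tolerance is valid against $\classO^+$.
\end{theorem}

Theorem~\ref{thm:valid} contains Theorem 5.1(c) of \citet{kh2026}. It drops the requirement of constant bets, the cap, and the link between cap and cost, and it enlarges the class of attackers. Allowing all rules also exhausts the possibilities, since every valid tolerance is justified by one of them.

\begin{proposition}[Every valid tolerance comes from a rule]\label{prop:complete}
Let $\cA$ be finite. A tolerance $\Bhat_t=B(W_{1:t})$ is $\alpha$-valid if and only if some rule has $K(x)\ge1/\alpha$ for all strings $x$ and nonempty $w$ with $d(x,w)\le B(w)$.
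\end{proposition}

\subsection{The raw wealth must be corrected}

\begin{theorem}[Sharpness]\label{thm:sharp}
Take one gambler with weight $1$, cost $c$ and score $K(W_{1:t})e^{-t\tau}$, where $\tau\ge0$. Let the uncorrupted values be independent and uniform on a finite $\cA$, and let the attacker be in $\classO^-$.
\begin{enumerate}
\item[(a)] Let $\cA=\{0,1\}$ and $\tau=0$. Suppose the gambler bets $\lambda\in(0,0.7]$ after a win and nothing otherwise, and $c=\crep(\lambda)$. At every level, an attacker who looks one value ahead causes a false statement with probability one.
\item[(b)] Let $\cA=\{0,1\}$ and $\tau=0$. For every cap $\lb>0$ and every $c>0$, some rule with bets in $[0,\lb]$ and some attacker give a false statement with probability one at every level.
\item[(c)] Let $\lb\in(0,2]$ and $c\ge2\log(192A^3/\lb^2)$. If $\tau<\log(1+(A-1)e^{-c})$, then for some rule with bets in $\{0,\lb\}$ and some $\alpha$, the tolerance is not $\alpha$-valid.
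\end{enumerate}
\end{theorem}

Part (a) answers the question about data-dependent bets in the negative for the unmodified certificate. Part (b) rules out a repair by a smaller cap or a larger cost. By part (c) and Theorem~\ref{thm:valid}(b), at large costs \eqref{eq:toll} is exactly the least toll that protects all capped rules at all levels against replacements. It does not depend on the cap.

\subsection{The optimal rate on every ergodic stream}

\begin{theorem}[Optimal growth]\label{thm:rate}
Let $\cA$ be finite, and let the observed records have any stationary ergodic law $\mu$.
\begin{enumerate}
\item[(a)] Every universal tolerance satisfies $\Bhat_t/t\to\rho(\mu)$ almost surely.
\item[(b)] Every $\alpha$-valid tolerance $\Bhat'_t$, even one designed for $\mu$, satisfies
\[
\P\Big(\limsup_{t\to\infty}\Bhat'_t/t>\rho(\mu)\Big)\le\alpha.
\]
\item[(c)] Given a constant-bet tolerance $\Bhat^{\rm con}_t$, some universal tolerance at the same level satisfies $\Bhat_t\ge\Bhat^{\rm con}_t-1$ for all $t$ and all records.
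\end{enumerate}
\end{theorem}

The universal tolerance does not know $\mu$, and its validity needs no stationarity. The proof matches gamblers to attackers by linear programming duality. The best table $f$ on blocks of $n$ records is dual to the cheapest way of forging such blocks, and both corrections needed to pass from blocks to streams are $o(n)$.

\subsection{The price of foresight}

Extend a stationary stream to all integer times, and define its \emph{mean edge}
\[
\delta(\mu)=\E\big(\E[W_1\mid W_0,W_{-1},\dots]-\tfrac12\big)^+ .
\]
For independent records with mean at least $\frac12$, this is the margin $\E W_1-\frac12$.

\begin{theorem}[Price of foresight]\label{thm:foresight}
Let $\cA$ be finite and $\mu$ stationary ergodic, and write $\rho=\rho(\mu)$ and $\delta=\delta(\mu)$.
\begin{enumerate}
\item[(a)] Let $\cA\subseteq\{0,\frac12,1\}$. Then $\delta$ is the supremum of the rates $r$ for which some tolerance valid against $\classV$ has $\liminf_t\Bhat_t/t\ge r$ almost surely. Also $\rho\le\delta$, with equality for independent records.
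\item[(b)] For every $c>0$,
\begin{equation}\label{eq:square}
\delta\le\frac{\rho}{2}+\sqrt{\frac{c\rho+\tau(c)}{8}}.
\end{equation}
Hence $\rho>0$ exactly when $\mu$ violates \eqref{eq:null}. As $\delta\to0$, uniformly in $\mu$,
\[
\rho\ge(4-o(1))\,\frac{\delta^2}{\log(1/\delta)}.
\]
\item[(c)] There is a sequence of binary stationary ergodic laws with $\delta\to0$ and $\rho=(4+o(1))\delta^2/\log(1/\delta)$.
\end{enumerate}
\end{theorem}

On independent wins, losses and ties, foresight does not change the optimal rate, in agreement with \citet{kh2026}. On streams with memory it can roughly square that rate, for every valid method. Even so, each correct edge claim about an ergodic stream is eventually certified against a positive fraction of the records. All proofs are in Appendix~\ref{app:proofs}.

\section{A Worked Example}

Let the records be a stationary binary Markov chain that repeats its last outcome with probability $\frac12+\epsilon$, where $0<\epsilon<\frac12$. The edge claim is correct and $\delta=\epsilon/2$. Half of the records are wins, so a constant bet $\lambda$ has log-wealth growth $\frac12\log(1-\lambda^2/4)<0$. The constant-bet tolerance is therefore eventually $-1$.

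Now bet $\lambda$ only after a win, and put $P=\log(1+\lambda/2)$ and $Q=-\log(1-\lambda/2)$. The log-wealth gains $P$ for each adjacent pair $11$ and loses $Q$ for each adjacent pair $10$. One corruption creates at most two pairs and destroys at most one pair $10$, so it adds at most $2P+Q$. At the cost $2P+Q$ the envelope thus equals the wealth. The resulting tolerance is valid against $\classO^+$, and for small $\lambda$
\[
\frac{\Bhat_t}{t}\to\frac{(\frac12+\epsilon)P-(\frac12-\epsilon)Q}{2(2P+Q)}\quad\text{almost surely}.
\]
This limit tends to $\epsilon/3$ as $\lambda\to0$. At $\epsilon=0.1$ and $\lambda=0.05$ it is about $0.031$, while no valid method has a rate above $0.05$. The same gambler is invalid at the cost $\crep=P+Q$, by Theorem~\ref{thm:sharp}(a).

\section{Conclusion and Discussion}

Every betting rule yields a corruption tolerance against attackers who see the future and insert, replace or withhold records. The raw wealth does not suffice. Its envelope does, and a fixed family of envelopes reaches the forging rate of every stationary ergodic stream with finitely many outcomes.

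Several questions remain. The envelope is valid for outcomes in $[0,1]$, but our rate theorems need a finite outcome set. The universal tolerance uses tables of size exponential in the block length, and we give no speed of convergence for it. The toll is proved exact only for replacements at large costs. We treat the edge claim and not the lead claim of \citet{kh2026}, and we have run no experiments on leaderboard data.

\appendix

\section{The Algorithm}\label{app:alg}

Let $\cA$ be finite and let the rule be an automaton with state set $S$, initial state $s_0$, transitions $s\mapsto s\cdot a$ and bets $\lambda(s)<2$. Put $g(s,a)=\log(1+\lambda(s)(a-\frac12))$. Then $\log\Kenv$ is a shortest path length, computed by the recursion of \citet{viterbi1967}.

For $\classO^+$, let $C(s,s')$ be the least total of $g+c$ along a possibly empty path from $s$ to $s'$. This accounts for withheld values. If a negative cycle is reachable, the envelope is zero. For the other classes, let $C$ be $0$ on the diagonal and $\infty$ elsewhere. Start from $V(s)=C(s_0,s)$, and at record $t$ do the following.
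\begin{enumerate}
\item Set $U(s')=\min\{V(s)+g(s,a)+c\1\{a\ne W_t\}:\ s\cdot a=s'\}$.
\item If insertion is allowed, replace $U(s')$ by $\min\{U(s'),V(s')+c\}$.
\item Set $V(s)=\min_{s'}\{U(s')+C(s',s)\}$, and output $\log\Kenv(W_{1:t})=\min_sV(s)$.
\end{enumerate}
Each record takes $O(|S|A+|S|^2)$ operations.

\section{Proofs}\label{app:proofs}

\subsection{Facts used throughout}

Ville's inequality states that a nonnegative supermartingale $M$ satisfies $\P(\exists u:M_u\ge y)\le\E M_0/y$ for $y>0$. We also use $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. Entropy and mutual information are denoted by $H$ and $I$.

\begin{lemma}\label{lem:info}
Let $V_1,\dots,V_m\in[0,1]$ and $L$ take finitely many values, and let $S$ be any random element. Then
\[
\sum_{u\le m}\E\big|\E[V_u\mid V_{<u},L,S]-\E[V_u\mid V_{<u},L]\big|\le\sqrt{m\,I(V_{1:m};S\mid L)/2}.
\]
\end{lemma}

\begin{proof}
The means of two laws on $[0,1]$ differ by at most their total variation distance. By the inequalities of Pinsker and Jensen, the $u$th term is at most $\sqrt{I(V_u;S\mid V_{<u},L)/2}$. Apply Cauchy--Schwarz and the chain rule.
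\end{proof}

\begin{lemma}[Signalling attack]\label{lem:signal}
Let $n$ be a power of two, and split independent fair bits $X_u$ into blocks of length $n$. There are an attacker in $\classO^-$ and a $\{0,1\}$-valued function $g$ on strings with the following properties. The attacker replaces one record per block. Observed block $j$ is a fixed function of uncorrupted blocks $j$ and $j+1$, and for $j\ge2$ so is
\[
G_j=\sum_{s\text{ in block }j}g(W_{<s})(W_s-\tfrac12).
\]
As $n\to\infty$, $\E G_j\ge(1-o(1))\sqrt{n\log n/8}$.
\end{lemma}

\begin{proof}
Let $\xi,\chi^1,\dots,\chi^n$ be independent and uniform on $\{-1,1\}^n$. Given $\xi$, the products $\langle\chi^i,\xi\rangle$ are independent sums of $n$ fair signs. For fixed $\eta\in(0,1)$, each exceeds $\sqrt{2(1-\eta)n\log n}$ with probability $n^{-(1-\eta)+o(1)}$, by the normal approximation to binomial tails \citep[Section VII.6]{feller1968}. Their maximum exceeds this value except with probability at most $\exp(-n^{\eta-o(1)})$, and is always at least $-n$. So we can fix vectors $\chi^i$ with
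\[
\E\max_i\langle\chi^i,\xi\rangle\ge(1-o(1))\sqrt{2n\log n}.
\]

Write $n=2^k$, and label both these vectors and the positions in a block by $\mathbb F_2^k$. The \emph{syndrome} of a block is the sum of the labels of its wins. Flipping position $i$ adds $i$ to the syndrome, so one flip produces any desired syndrome. The attacker sets the syndrome of block $j-1$ to the first label maximizing $\langle\chi^i,\xi\rangle$, where $\xi=2X-1$ on block $j$.

At position $s$ of block $j\ge2$, let $g=(1+\chi^i_s)/2$, where $i$ is the syndrome of observed block $j-1$. Let $g=0$ on the first block. The flip within block $j$ changes $G_j$ by at most one, so
\[
G_j\ge\tfrac14\sum_s\xi_s+\tfrac14\max_i\langle\chi^i,\xi\rangle-1.
\]
Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

For each gambler we find a nonnegative supermartingale $M^{(k)}$, in the natural filtration of $X$, with $M^{(k)}_0=1$ and
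\begin{equation}\label{eq:dom}
R^{(k)}_t\le e^{c_kN_t}M^{(k)}_{h(t)}\qquad\text{for all }t.
\end{equation}
Then $\Bhat_t\ge N_t$ implies $\sum_k\pi_kM^{(k)}_{h(t)}\ge\Phi_t(N_t)\ge1/\alpha$. By Ville's inequality, $\sum_k\pi_kM^{(k)}$ reaches $1/\alpha$ with probability at most $\alpha$. We now omit $k$.

\emph{(a)} Take $M_u=K(X_{1:u})$, a supermartingale by \eqref{eq:null}. Choosing $x=X_{1:h(t)}$ in \eqref{eq:env} and using \eqref{eq:dN} gives \eqref{eq:dom}.

\emph{(b)} Put $z=e^{-c}$ and $\kappa=e^{-\tau(c)}$. A finite script $\sigma$ that releases $t$ records and makes $N$ corruptions receives the mass
\begin{equation}\label{eq:mass}
\nu(\sigma)=\kappa^tz^N.
\end{equation}
Its \emph{contribution} is $\nu(\sigma)$ times the wealth on its output. Let $M_u$ be the total contribution of the scripts in the class that read exactly $X_{1:u}$ and do not end with an insertion. Then $M_0=1$.

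Each script counted in $M_{u+1}$ splits uniquely into a script counted in $M_u$, some number $j\ge0$ of insertions, and one instruction that reads $X_{u+1}$. By symmetry of $\cA$, every bet $\lambda$ satisfies $\sum_{a\in\cA}(1+\lambda(a-\frac12))=A$. Summed over its values, an insertion therefore multiplies a contribution by $\iota A\kappa z$. Summed over its options, the reading instruction multiplies it by
\[
\omega z+\kappa\Big[(1-z)\big(1+\lambda(X_{u+1}-\tfrac12)\big)+Az\Big],
\]
where $\lambda$ is determined by the preceding output. Given $X_{1:u}$, this factor has mean at most
\[
\omega z+\kappa\big(1+(A-1)z\big)=1-\iota A\kappa z,
\]
by \eqref{eq:null} and \eqref{eq:toll}. Hence $\E[M_{u+1}\mid X_{1:u}]\le M_u\sum_{j\ge0}(\iota A\kappa z)^j(1-\iota A\kappa z)=M_u$.

The attacker's script up to record $t$ has contribution $\kappa^tz^{N_t}K(W_{1:t})$. When insertion is allowed, one insertion multiplies a contribution by at most $2\kappa z\le1$. Deleting the trailing insertions thus gives a term of $M_{h(t)}$ that is at least as large. This proves \eqref{eq:dom}.

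\emph{Constant bets.} A replacement multiplies the wealth by at most $\frac{2+\lambda}{2-\lambda}$, an insertion by at most $1+\lambda/2$, and a withheld value by at most $(1-\lambda/2)^{-1}$. So $K(w)\le K(x)e^{\crep(\lambda)d(x,w)}$ for all $x$, and $\Kenv=K$. \qed

\subsection{Proof of Proposition~\ref{prop:complete}}

If such a rule exists, a false statement forces $K(X_{1:h(t)})\ge1/\alpha$ by \eqref{eq:dN}, and Ville's inequality applies.

Conversely, let the tolerance be valid. Let $\mathcal E$ consist of the strings having a prefix $x$ with $d(x,w)\le B(w)$ for some nonempty $w$. An attacker can cause a false statement whenever $X_{1:n}\in\mathcal E$. So $\P(X_{1:n}\in\mathcal E)\le\alpha$ under every null law.

Let $v_0=\1_{\mathcal E}$ and $v_{n+1}(x)=\max_p\sum_ap(a)v_n(xa)$, where $p$ ranges over laws on $\cA$ with mean at most $\frac12$. The maximizers define a null law under which $v_n(\varnothing)=\P(X_{1:n}\in\mathcal E)$. Since $\mathcal E$ is closed under extension, $v_n$ increases to a limit $v$. It satisfies $v(\varnothing)\le\alpha$, $v=1$ on $\mathcal E$, and $\sum_ap(a)v(xa)\le v(x)$ for every such $p$.

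By linear programming duality, for each $x$ there is $\gamma\ge0$ with $v(xa)\le v(x)+\gamma(a-\frac12)$ for all $a$. The case $a=0$ gives $\gamma\le2v(x)$. Set $\lambda(x)=\gamma/v(x)$, or $0$ if $v(x)=0$. Induction gives $v\le\alpha K$, so $K\ge1/\alpha$ on $\mathcal E$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

A false statement occurs at $t$ exactly when $\log K(W_{1:t})-t\tau-cN_t\ge\log(1/\alpha)$.

\emph{(a)} Put $a=\lambda/2$. The attacker replaces every loss whose two neighbors in $X$ are wins, so $N_t/t\to\frac18$ almost surely. Replaced positions are never adjacent. Each replacement changes the pairs $10,01$ into $11,11$, which adds $\crep(\lambda)+\log(1+a)$ to the log-wealth. Also $t^{-1}\log K(X_{1:t})\to\frac14\log(1-a^2)$. Therefore, almost surely,
\[
\frac{\log K(W_{1:t})-cN_t}{t}\to\frac18\log\big[(1+a)(1-a^2)^2\big].
\]
The limit is positive, since $(1+a)(1-a^2)^2\ge1+a(1-2a-2a^2)>1$ for $0<a\le0.35$.

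\emph{(b)} Use the attacker of Lemma~\ref{lem:signal} and the bets $\lambda g$, with $\lambda=\sqrt{(\log n)/n}$. For large $n$ we have $\lambda\le\min(\lb,1)$. Block $j\ge2$ adds at least $\lambda G_j-n\lambda^2/4$ to the log-wealth. This has mean at least $(8^{-1/2}-\frac14-o(1))\log n$, which exceeds $c$ for large $n$. The sequence $(G_j)$ is stationary ergodic, and there is one corruption per block. So $\log K(W_{1:t})-cN_t\to\infty$ almost surely along the ends of blocks.

\emph{(c)} Here $d$ is the Hamming distance. Put $z=e^{-c}$, $\tau^*=\log(1+(A-1)z)$ and
\[
Z=\max_{w\in\cA^n}K(w)z^{d(X_{1:n},w)}.
\]
We show that for each $n$ some rule with bets in $\{0,\lb\}$ has
\begin{equation}\label{eq:EZ}
\E Z\ge\tfrac12e^{n\tau^*}.
\end{equation}
This suffices. The attacker can release a maximizing $w$, so validity at every level would give $\P(Ze^{-n\tau}\ge y)\le1/y$ for all $y>1$. Since $Ze^{-n\tau}\le2^n$, integration would give $e^{-n\tau}\E Z\le1+n\log2$. For large $n$ this contradicts \eqref{eq:EZ}.

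The function $Q(w)=A^{-n}K(w)$ is a probability law on $\cA^n$, and $T(x\mid w)=e^{-n\tau^*}z^{d(x,w)}$ is a memoryless channel. Coordinatewise summation gives
\[
\sum_x\sqrt{T(x\mid w)T(x\mid w')}=\theta^{d(w,w')},\qquad
\theta=\frac{2\sqrt z+(A-2)z}{1+(A-1)z}\le A\sqrt z.
\]
Nonnegative numbers satisfy $\max_wp_w\ge\sum_wp_w-\sum_{w\ne w'}\sqrt{p_wp_{w'}}$. Hence
\begin{equation}\label{eq:decode}
e^{-n\tau^*}\E Z=\sum_x\max_wQ(w)T(x\mid w)\ge1-\sum_{w\ne w'}\sqrt{Q(w)Q(w')}\,\theta^{d(w,w')}.
\end{equation}

Choose the bet after each string independently and uniformly from $\{0,\lb\}$. The corresponding conditional law under $Q$ is $q_0(a)=1/A$ or $q_1(a)=(1+\lb(a-\frac12))/A$. Put $r=(\sqrt{q_0}+\sqrt{q_1})/2$ and $\varepsilon=A\theta$. The assumption on $c$ gives $\varepsilon\le\lb^2/(192A)$. Keeping only the term $a=0$ below,
\[
1-\sum_ar(a)^2=\frac14\sum_a\big(\sqrt{q_0(a)}-\sqrt{q_1(a)}\big)^2\ge\frac{\big(1-\sqrt{1-\lb/2}\big)^2}{4A}\ge\frac{\lb^2}{64A}\ge3\varepsilon.
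\]

Group the pairs in \eqref{eq:decode} by the first position $i$ at which they differ. The common prefixes have total $Q$-mass one. Position $i$ contributes $\theta\sum_{a\ne a'}\sqrt{q(a)q(a')}\le\varepsilon$, whether $q$ is $q_0$ or $q_1$. After position $i$ the two strings have different prefixes, so all remaining bets are independent. In expectation, each later position contributes the factor
\[
\sum_ar(a)^2+\theta\sum_{a\ne a'}r(a)r(a')\le1-3\varepsilon+\varepsilon.
\]
The last sum in \eqref{eq:decode} thus has expectation at most $\varepsilon\sum_{i\le n}(1-2\varepsilon)^{n-i}\le\frac12$. Some choice of bets therefore satisfies \eqref{eq:EZ}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Fix $n\ge4$. For a table $f$ with real entries in $[0,2]$, a string $y$ with $|y|\le2n$, and $w\in\cA^n$, define
\[
F_f(y)=\sum_{i\le|y|}f(|y|,y_{<i})(y_i-\tfrac12),\qquad
\psi_f(w)=\min_{|y|\le2n}\{d(y,w)+F_f(y)\}.
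\]
Then $F_f\ge-2n$, and the string of $n$ zeros shows that $\psi_f\le n$. Let $D_n=\max_f\E\psi_f(W_{1:n})$ and $r=\limsup_nD_n/n$.

\emph{Step 1: the tolerance grows at rate at least $r$.} Consider the block gambler $(n,f)$, with $c=n^{-1/2}$, and put $a_n=4+\log(2n)$. Let $k(y)$ be the wealth factor earned on a complete piece $y$. For $|w|\le n$ set
\[
\Gamma(y,w)=\log p(|y|)+\log k(y)+c\,d(y,w).
\]
We have $\log p(\ell)\ge-\log(2n)-\ell/n$. If $|y|\le2n$, then $\log k(y)\ge cF_f(y)-2nc^2$, so $\Gamma\ge c(d(y,w)+F_f(y))-a_n$. If $|y|>2n$, then $k(y)=1$ and $d(y,w)\ge|y|-n$, so $\Gamma\ge cn-a_n$ because $c\ge1/n$. In both cases,
\begin{equation}\label{eq:piece}
\Gamma(y,w)\ge
\begin{cases}
c\psi_f(w)-a_n,&|w|=n,\\
-2\sqrt n-a_n,&|w|<n.
\end{cases}
\end{equation}

Let $t\ge n$ and $i\in\{0,\dots,n-1\}$. Cut $W_{1:t}$ into parts $w^j$: the first $i$ records, then full blocks of length $n$, then a remainder shorter than $n$. For any $x$ with $d(x,W_{1:t})<\infty$, cutting an optimal script at the same places splits $x$ into pieces $y^j$ with $\sum_jd(y^j,w^j)\le d(x,W_{1:t})$. In the average defining $K$, retain only the event that the first random lengths are the $|y^j|$. This gives $K(x)\ge\prod_jp(|y^j|)k(y^j)$, and so
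\[
\log K(x)+c\,d(x,W_{1:t})\ge\sum_j\Gamma(y^j,w^j).
\]
Apply \eqref{eq:piece}, minimize over $x$, and average over the $n$ values of $i$:
\begin{equation}\label{eq:window}
\log\Kenv(W_{1:t})\ge\frac cn\sum_{s=0}^{t-n}\psi_f(W_{s+1:s+n})-\Big(\frac tn+2\Big)a_n-4\sqrt n.
\end{equation}
If this gambler has weight $\pi$, then $\Bhat_t\ge\lfloor\log(\alpha\pi\Kenv(W_{1:t}))/c\rfloor$. The ergodic theorem gives
\[
\liminf_t\frac{\Bhat_t}{t}\ge\frac{\E\psi_f(W_{1:n})}{n}-\frac{a_n}{\sqrt n}\quad\text{almost surely}.
\]
Rational tables are dense and $\psi_f$ is continuous in $f$. Hence $\liminf_t\Bhat_t/t\ge r$ almost surely.

This conclusion holds at every level $\alpha$, and the tolerance is valid by Theorem~\ref{thm:valid}. Letting $\alpha\to0$ shows that
\begin{equation}\label{eq:need}
\liminf_tN_t/t\ge r\quad\text{almost surely, in every null world with observed law }\mu.
\end{equation}
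In particular $\rho(\mu)\ge r$.

\emph{Step 2: the dual problem.} Consider kernels that draw, given $W_{1:n}$, a string $Y$ with $|Y|\le2n$ and $d(Y,W_{1:n})<\infty$. The quantity $\E[d(Y,W_{1:n})+F_f(Y)]$ is affine in the kernel and in $f$, and both range over polytopes. Its minimum over kernels is $\E\psi_f(W_{1:n})$. By the minimax theorem we may maximize over $f$ first, which we do entry by entry. Thus some kernel satisfies
\begin{equation}\label{eq:dual}
D_n=\E\,d(Y,W_{1:n})+2\,\E\sum_{i\le|Y|}(m_i-\tfrac12)^+,\qquad m_i=\E\big[Y_i\,\big|\,|Y|,Y_{<i}\big].
\end{equation}

\emph{Step 3: an attacker from the dual solution.} Extend $W$ to all integer times, and let $W^j=W_{(j-1)n+1:jn}$ for $j\in\mathbb Z$. Apply the kernel to the blocks independently to obtain strings $Y^j$. Let $m_{j,i}$ be the conditional mean of \eqref{eq:dual} in block $j$. Let $m'_{j,i}$ be the same mean conditioned in addition on all earlier strings $Y^{<j}$. By data processing,
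\[
I\big(Y^j;Y^{<j}\,\big|\,|Y^j|\big)\le I(W^j;W^{<j})=H(W_{1:n})-nH(W_1\mid W_0,W_{-1},\dots)=:I_n.
\]
Since $H(W_{1:n})/n$ converges to the entropy rate, $I_n=o(n)$. Pad $Y^j$ with zeros to length $2n$, and apply Lemma~\ref{lem:info} with $L=|Y^j|$. This gives
\begin{equation}\label{eq:leak}
\E\sum_{i\le|Y^j|}|m'_{j,i}-m_{j,i}|\le\sqrt{nI_n}.
\end{equation}

Whenever $m'_{j,i}>\frac12$, use a fresh coin to change $Y^j_i$ to $0$ with probability $1-1/(2m'_{j,i})\le2(m'_{j,i}-\frac12)$. Call the resulting string $\tilde Y^j$. Let $X$ be the concatenation $\tilde Y^1\tilde Y^2\cdots$, continued by zeros if it is finite.

We check that $X$ is null. Let $\mathcal H_{j,i}$ be generated by $Y^{<j}$, $|Y^j|$, $Y^j_{<i}$ and the coins used on those letters. By construction, $\E[\tilde Y^j_i\mid\mathcal H_{j,i}]\le\frac12$ when $i\le|Y^j|$. Fix $u$. The event $E_{j,i}$ that $X_u$ is the $i$th letter of $\tilde Y^j$ belongs to $\mathcal H_{j,i}$, and on it $X_{<u}$ is determined by $\mathcal H_{j,i}$. So $\E[\1_{E_{j,i}}\varphi(X_{<u})(X_u-\frac12)]\le0$ for every $\varphi\ge0$. These events are disjoint, and $X_u=0$ outside their union. Summing proves \eqref{eq:null}.

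The attacker turns each $\tilde Y^j$ into $W^j$ by an optimal script. This defines a null world with observed law $\mu$. The counts $d(\tilde Y^j,W^j)$ are stationary in $j$ and at most $3n$. By the ergodic theorem, $N_t/t$ converges almost surely and in mean to a random variable $\xi_n$. Changing one input letter raises $d$ by at most one, so \eqref{eq:dual} and \eqref{eq:leak} give
\[
\rho(\mu)\le\E\xi_n\le\frac{D_n}{n}+2\sqrt{\frac{I_n}{n}}.
\]
Together with Step 1, this shows that $\rho(\mu)=r=\lim_nD_n/n$ and $\E\xi_n\to\rho(\mu)$. By \eqref{eq:need}, $\xi_n\ge\rho(\mu)$ almost surely. Markov's inequality now gives
\begin{equation}\label{eq:xi}
\P(\xi_n>\rho(\mu)+\eta)\to0\qquad\text{for every }\eta>0.
\end{equation}

\emph{Step 4: parts (a) and (b).} In the world of Step 3, a valid tolerance has $\limsup_t\Bhat'_t/t\le\xi_n$ with probability at least $1-\alpha$. The law of this limit superior depends only on $\mu$. Letting $n\to\infty$ in \eqref{eq:xi} and then $\eta\to0$ proves (b).

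For a universal tolerance in the same world, \eqref{eq:dom} gives
\[
\Phi_t(N_t+\eta t)\le\sum_k\pi_kM^{(k)}_{h(t)}e^{-c_k\eta t}.
\]
Each term tends to zero almost surely, since $\sup_uM^{(k)}_u<\infty$. As $m\to\infty$, the variable $\sup_u\sum_{k>m}\pi_kM^{(k)}_u$ tends to zero in probability by Ville's inequality, and hence almost surely by monotonicity. So the whole sum tends to zero, and $\Bhat_t<N_t+\eta t$ eventually. Thus $\limsup_t\Bhat_t/t\le\xi_n$ almost surely. With \eqref{eq:xi} and Step 1, this proves (a).

\emph{Step 5: part (c).} Let $c_*$ be the least cost in the constant-bet tolerance. Keep its gamblers, multiply their weights by $e^{-c_*}$, and divide the weight $1-e^{-c_*}$ among the block gamblers. The envelopes of the constant bets equal their wealths. Hence $\Phi_t(b-1)\ge\Phi^{\rm con}_t(b)$ for every $b\ge1$, which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:foresight}}

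Put $\delta_s=\E(\E[W_s\mid W_{1:s-1}]-\frac12)^+$. Stationarity and martingale convergence give $\delta_s\to\delta$, and Jensen's inequality gives $\delta_s\le\delta$. So $\delta=0$ exactly when $\mu$ satisfies \eqref{eq:null}, and in that case $\rho=0$.

\emph{(a)} We apply the coupling of \citet{kh2026} conditionally on the past. Let $m_t$ be the mean of $W_t$ given its infinite past, and $p_t$ the conditional probability of a win. Since $\cA\subseteq\{0,\frac12,1\}$, we have $m_t-\frac12\le p_t$. Obtain $X_t$ from $W_t$ by changing a win to a loss with probability $(m_t-\frac12)^+/p_t$, using independent coins.

Given the joint past, $X_t$ has mean $\min(m_t,\frac12)$. Drawing $X_t$ first, and then $W_t$ given $X_t$ and the past, realizes the same law with an attacker in $\classV$ who only replaces. The ergodic theorem gives $N_t/t\to\delta$. So no rate above $\delta$ is attainable against $\classV$, and $\rho\le\delta$.

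For attainability, fix $s$ and $\lambda\in(0,1]$. Bet $\lambda$ when the conditional mean given the last $s-1$ records exceeds $\frac12$, and nothing otherwise. By Theorem 5.1(b) of \citet{kh2026}, the raw score is valid against $\classV$ at cost $\crep(\lambda)$. Its rate is at least $(\lambda\delta_s-\lambda^2/4)/\crep(\lambda)$, which tends to $\delta$ as $\lambda\to0$ and $s\to\infty$. For independent records with $\delta>0$, take $s=1$. The bet is then constant, so Theorems~\ref{thm:valid} and~\ref{thm:rate}(b) give $\rho\ge\delta$.

\emph{(b)} Work in the null world of Step 3 in Appendix~\ref{app:rate}, and let $S$ be the script up to record $t$. Describe a replacement by one of the $A-1$ nontrivial cyclic shifts of $\cA$, so that the set of possible scripts does not depend on $X$. Each record comes from a possibly empty run of withheld values followed by one releasing instruction. By \eqref{eq:toll}, the masses \eqref{eq:mass} of the scripts ending at record $t$ therefore sum to one. Gibbs' inequality gives
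\begin{equation}\label{eq:HS}
H(S)\le-\E\log\nu(S)=t\tau(c)+c\,\E N_t.
\end{equation}

Let $\gamma_s=\1\{\E[W_s\mid W_{1:s-1}]>\frac12\}$. Set $g_u=\gamma_s$ if $X_u$ is kept and released as record $s\le t$, and $g_u=0$ otherwise. Then $g_u$ is a function of $(X_{<u},S)$. The number of kept values with index $u>t$ is at most the number of withheld values. Hence
\[
\sum_{s\le t}\gamma_s(W_s-\tfrac12)\le\sum_{u\le t}g_u(X_u-\tfrac12)+\frac{N_t}{2}.
\]
Put $p_u=\E[X_u\mid X_{<u}]\le\frac12$ and $q_u=\E[X_u\mid X_{<u},S]$. Since $q_u-p_u$ has mean zero,
\[
\E\big[g_u(X_u-\tfrac12)\big]\le\E(q_u-p_u)^+=\tfrac12\E|q_u-p_u|.
\]
Lemma~\ref{lem:info} now yields $\sum_{s\le t}\delta_s\le\frac12\E N_t+\sqrt{tH(S)/8}$. Substitute \eqref{eq:HS}, divide by $t$, and let $t\to\infty$ and then $n\to\infty$. This proves \eqref{eq:square}.

If $\rho=0$, letting $c\to\infty$ in \eqref{eq:square} gives $\delta=0$. For the asymptotic bound we may assume $\rho\le\delta^2$. Put $L=\log(1/\delta)$ and $c=2L+\log L$, so that $\tau(c)=O(\delta^2/L)$. Then \eqref{eq:square} gives
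\[
8\delta^2(1-\delta/2)^2\le(2L+\log L)\rho+O(\delta^2/L),
\]
and hence $\rho\ge(4-o(1))\delta^2/L$.

\emph{(c)} Run the attack of Lemma~\ref{lem:signal} on a two-sided sequence of fair bits. The observed blocks are stationary and ergodic. Shift time by an independent $\Theta$, uniform on $\{0,\dots,n-1\}$, and let $\mu_n$ be the resulting stationary law. It is ergodic, because a shift-invariant event is also invariant under the block shift, and its probability is unaffected by $\Theta$. The construction is a null world with $N_t/t\to1/n$. So $\rho(\mu_n)\le1/n$ in all three classes.

For $s>2n$, the indicator $g$ of the lemma is determined by $W_{1:s-1}$ and $\Theta$. Therefore
\[
\sum_{s\le t}\E\big(\E[W_s\mid W_{1:s-1},\Theta]-\tfrac12\big)^+\ge\frac tn\,\E G_2-O(n).
\]
By Lemma~\ref{lem:info}, removing $\Theta$ from the conditioning changes the left side by at most $\sqrt{t\log n/2}$. Dividing by $t$ and letting $t\to\infty$ gives $\delta(\mu_n)\ge(1-o(1))\sqrt{\log n/(8n)}$. Inequality \eqref{eq:square} with $c=\log n$ gives the matching upper bound. Thus
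\[
\frac{4\delta(\mu_n)^2}{\log(1/\delta(\mu_n))}=\frac{1+o(1)}{n}.
\]
Combining this with $\rho(\mu_n)\le1/n$ and part (b) completes the proof. \qed

\begin{thebibliography}{99}
\bibitem[Barni and Tondi(2016)]{barni2016} M.~Barni and B.~Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. \emph{IEEE Transactions on Information Forensics and Security}, 11, 2016. arXiv:1407.3704.
\bibitem[Barron and Cover(1988)]{barron1988} A.~Barron and T.~Cover. A bound on the financial value of information. \emph{IEEE Transactions on Information Theory}, 34, 1988.
\bibitem[Beigi et~al.(2025)]{beigi2025} S.~Beigi, O.~Etesami, M.~Mahmoody and A.~Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
\bibitem[Blanchet and Murthy(2019)]{blanchet2019} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44, 2019.
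\bibitem[Feller(1968)]{feller1968} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume 1, third edition. Wiley, 1968.
\bibitem[Gallager(1968)]{gallager1968} R.~Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem[Gossner et~al.(2006)]{gossner2006} O.~Gossner, P.~Hern\'andez and A.~Neyman. Optimal use of communication resources. \emph{Econometrica}, 74, 2006.
\bibitem[Greenberg et~al.(2018)]{greenberg2018} N.~Greenberg, J.~Miller, A.~Shen and L.~Westrick. Dimension 1 sequences are close to randoms. \emph{Theoretical Computer Science}, 705, 2018. arXiv:1709.05266.
\bibitem[Inouzhe(2026)]{inouzhe2026} H.~Inouzhe. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.
\bibitem[Kelly(1956)]{kelly1956} J.~Kelly. A new interpretation of information rate. \emph{Bell System Technical Journal}, 35, 1956.
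\bibitem[Khosravi and Huo(2026)]{kh2026} H.~Khosravi and X.~Huo. Certified corruption budgets: anytime-valid leaderboard claims under adaptive rigging. arXiv:2610.10597, 2026.
\bibitem[Marton(1986)]{marton1986} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32, 1986.
\bibitem[McShane(1934)]{mcshane1934} E.~McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 1934.
\bibitem[Nissim et~al.(2007)]{nissim2007} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem[Ornstein(1974)]{ornstein1974} D.~Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.
\bibitem[Ramdas et~al.(2020)]{ramdas2020} A.~Ramdas, J.~Ruf, M.~Larsson and W.~Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.
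\bibitem[Ryabko and Astola(2006)]{ryabko2006} B.~Ryabko and J.~Astola. Universal codes as a basis for time series testing. arXiv:cs/0602084, 2006.
\bibitem[Saha and Ramdas(2024)]{saha2024} A.~Saha and A.~Ramdas. Huber-robust likelihood ratio tests for composite nulls and alternatives. arXiv:2408.14015, 2024.
\bibitem[Ville(1939)]{ville1939} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[Viterbi(1967)]{viterbi1967} A.~Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Transactions on Information Theory}, 13, 1967.
\bibitem[Wang and Ramdas(2023)]{wang2023} H.~Wang and A.~Ramdas. Huber-robust confidence sequences. In \emph{AISTATS}, 2023. arXiv:2301.09573.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr2024} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86, 2024.
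\bibitem[Westfeld(2001)]{westfeld2001} A.~Westfeld. F5---a steganographic algorithm. In \emph{Information Hiding}, 2001.
\end{thebibliography}

\end{document}
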